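\documentclass{article}
\usepackage[letterpaper, margin=1.2in]{geometry}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{\LARGE\bf MSLR: Multi-Scale Lagged Refinement for Estimating Optimal Costs in Hierarchies of Bounded Branching and Contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many primitive costs must be read, or communicated, to estimate the cost of an optimal hierarchical plan. The hierarchy is known and has bounded branching and depth $k$. Each primitive cost is within a fixed factor of a known nominal value. We give a randomized, non-adaptive algorithm with relative error $o(1)$ that reads each primitive cost with probability at most $2^{o(k)}$ times the ratio of its nominal value to the nominal optimum.

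Two consequences have optimal exponents. First, let agents with shared randomness hold the costs, all in a fixed range $[1,C]$, of a known graph with $M$ edges and bounded treewidth. They can estimate the distance between two vertices $D$ hops apart by broadcasting $M^{1+o(1)}/D$ costs in expectation, whereas deterministic or exact protocols need $\Omega(M)$ bits in the worst case. Second, consider an expectimax tree with horizon $H$, fixed numbers $A$ of actions and $B$ of outcomes, known probabilities, and payoffs in $[0,1]$. Its value can be estimated to within $o(1)$ in expected time $A^{H+o(H)}$, although it has $(AB)^H$ leaves.
\end{abstract}

\section{Introduction}

A planner that works with macro-actions does two things. It chooses among alternative ways of carrying out a task, and it splits the chosen way into steps. Every alternative has to be inspected, since any of them could be the cheap one. The steps of a fixed plan do not, since their total cost can be estimated from a sample. When choices and steps alternate over many scales, it is not clear that this saving survives. The planner selects whichever alternative the sample happens to favor, and the bias accumulates from one scale to the next. If different agents hold the costs, this becomes a question about how much they must communicate.

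Botea et al.~\cite{Botea} organized a map into nested regions joined by a few entrances, and Marthi et al.~\cite{Marthi} used cost bounds on macro-actions to prune refinements. Lim and Tsiotras~\cite{Lim} considered agents that see one environment at different resolutions. Their MAMS-A* algorithm builds on the distributed search of Nissim and Brafman~\cite{Nissim} and finds an optimal path in the merged graph while broadcasting only expanded vertices. They prove optimality, but no worst-case saving in communication.

The same alternation occurs in stochastic planning, where a choice among $A$ actions is followed by an average over $B$ outcomes. Exhaustive search to horizon $H$ costs $(AB)^H$, and the worst-case bound of Jonsson et al.~\cite{Jonsson} for trajectory sampling grows at the same rate. Kearns et al.~\cite{Kearns} removed the dependence on $B$, at a cost of $(AH/\varepsilon)^{O(H)}$ for accuracy $\varepsilon$. Multilevel estimators of nested expectations~\cite{Syed} improve the dependence on $\varepsilon$ but treat the depth as a constant. Bubeck and Munos~\cite{Bubeck} pay only for action sequences, but compete only with open-loop plans.

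The closest techniques come from edit distance, which is a shortest path problem on a grid. Andoni et al.~\cite{AKO} evaluated subproblems with randomly allocated precision. Mao and Rubinstein~\cite{Mao} observed that an optimal alignment is almost straight at most scales, which limits overfitting to a sample. OpenAI~\cite{OpenAI} obtained an almost-linear approximation scheme by combining a geometric property of this kind with estimates that decrease over rounds. In that scheme most subproblems are consulted at an earlier round, and decisions are predicted by the optimistic online learning of Rakhlin and Sridharan~\cite{Rakhlin}. We use the same organization into rounds and the same kind of prediction, along with the enumeration of mistake sequences due to Ben-David et al.~\cite{BenDavid}.

In this paper, we show that no geometry is needed when branching is bounded. Assume that the hierarchy is known and that its costs are known up to a fixed factor, which we call the contrast. Then the cost of the \emph{best} plan can be estimated by sampling each primitive action at the rate one would use to estimate a \emph{given} plan, up to a factor subexponential in the depth (Theorem~\ref{t:main}). This yields a one-round protocol for merged graphs of bounded treewidth (Theorem~\ref{t:graph}). It also shows that, for fixed $A$ and $B$ and known probabilities, approximate expectimax search has effective branching factor $A$ (Theorem~\ref{t:emax}). Both exponents are optimal (Theorem~\ref{t:lower}).

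Without straight lines to fall back on, a wrong prediction can hold back almost all the progress of a round, and this can happen at every scale. The main new ingredient, Lemma~\ref{l:escape}, shows that the small fraction that always gets through prevents these delays from adding up.

\section{Problem Formulation}

\subsection{Refinement Hierarchy}

A \emph{hierarchy} is a finite tree of \emph{tasks} with root $o$. Its leaves are \emph{primitive} and its other tasks are \emph{compound}. A compound task $u$ has a non-empty family $\mathcal{R}(u)$ of \emph{refinements}, each of which is a non-empty set of children of $u$. Refinements may overlap. The hierarchy has \emph{branching} $a$ if no task has more than $a$ children.

A primitive task $e$ has a known \emph{nominal cost} $w(e)>0$ and an unknown cost $c(e)\in[w(e),Cw(e)]$. The number $C\ge1$ is the \emph{contrast}. For compound tasks we put
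\[
c(u)=\min_{R\in\mathcal{R}(u)}\sum_{v\in R}c(v),\qquad
w(u)=\min_{R\in\mathcal{R}(u)}\sum_{v\in R}w(v).
\]
Thus $w(u)\le c(u)\le Cw(u)$ for every task.

\subsection{Merged Graph}

Let $\mathcal{G}$ be a directed graph with $M$ edges, no parallel edges and no isolated vertices. It has a start vertex and a different goal vertex that is reachable from the start. The graph and the positive nominal edge costs $w(e)$ are common knowledge. Each true cost $c(e)\in[w(e),Cw(e)]$ is held by a designated agent. The agents share random bits, and every broadcast reaches all of them. We write $D$ for the nominal distance from start to goal.

In~\cite{Lim} the vertices are dyadic cells, and entering a cell $v$ costs $\mathrm{vol}(v)(\lambda_1V(v)+\lambda_2)$. If the cells and walls are known and the risks $V(v)\in[0,1]$ are private, this is our model with $w=\lambda_2\mathrm{vol}(v)$ and $C=1+\lambda_1/\lambda_2$. We will assume that $\mathcal{G}$, with directions ignored, has bounded treewidth. This holds, for example, when walls or a choice of entrances leave a bounded number of passages out of every dyadic cell.

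\subsection{Expectimax Tree}

An expectimax tree has $H$ stages. At each stage the planner chooses one of $A$ actions and then observes one of at most $B$ outcomes. The outcome probabilities are known, positive, and may depend on the whole past. Each leaf carries an unknown payoff in $[0,1]$. The \emph{value} is the largest expected payoff of a closed-loop policy.

\subsection{Estimation Problem}

The problem is to estimate $c(o)$ while reading few primitive costs. An algorithm is \emph{non-adaptive} if the set of costs it reads depends only on the known data and on its random bits. Section~\ref{s:analysis} reduces the estimation of distances and of expectimax values to this problem.

\section{The Multi-Scale Lagged Refinement (MSLR) Algorithm}

A direct approach would sample the children of each task and take the refinement that looks cheapest. This fails because a refinement can be cheap on the sample and expensive elsewhere. MSLR instead gives each task a non-increasing sequence of estimates, indexed by rounds. In each round a task sees the previous estimates of all its children, but the current estimates of only a sample. It extrapolates from the sample only for a short list of candidates chosen in advance. A branch of the recursion ends when it has fallen behind by too many rounds.

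\paragraph{Parameters.}
Fix $a\ge2$, $C\ge1$ and an accuracy exponent $\kappa\ge1$. Let $k$ bound the depth. We assume throughout that $k$ is large in terms of $a,C,\kappa$, and implicit constants may depend on these three numbers. Put $K=C+1$ and
\begin{gather*}
z=\lfloor(\ln k)^{1/8}\rfloor,\quad L=\lceil k/z\rceil,\quad m=a^z,\quad b=m^2,\quad \theta=z^{-2},\quad \gamma=(2C+3)/z,\\
T=\lceil10\gamma L\rceil,\quad s=\lceil4K^2(1+\ln m)/\theta^2\rceil,\quad S=\ln^3k,\quad \Gamma=k^{\kappa+3}.
\end{gather*}
Let $\Lambda$ be the set of powers of two in $[1/\Gamma,k]$. We call its elements \emph{caps} and denote the smallest by $\lambda_0\le2/\Gamma$.

Insert tasks with a single child so that all primitive tasks have depth $zL$. Then contract each group of $z$ levels into one. A refinement of a contracted task is any set obtained by $z$ successive levels of refinement. The values $c$ and $w$ do not change. From now on the hierarchy has depth $L$ and branching $m$.

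\paragraph{Sampling rates.}
We count a task among its own ancestors. The \emph{scale} $\sigma(u)$ is the minimum of $w$ over the ancestors of $u$. Let $n(u)\ge1$ be the number of ancestors $u'$ with $\sigma(u')\le\Gamma\sigma(u)$. For a child $v$ of $u$, define
\[
r_v=\frac{\sigma(v)}{\sigma(u)}\le1,\quad
\bar r_v=\max\{r_v,1/b\},\quad
x_v=\lfloor\log_b(1/r_v)\rfloor,\quad
\rho_v=\min\{1,\,Sn(u)\bar r_v\}.
\]
Then $\rho_v\ge1/b$ and $\bar r_v\le b^{x_v}r_v$. For each compound $u$ and each round $t=1,\dots,T$, the sample $Q_t(u)$ contains each child $v$ with probability $\rho_v$. All these choices are independent.

A refinement $R$ of $u$ is \emph{admissible} if $\sum_{v\in R}w(v)\le C\sigma(u)$. Let $P(u)$ be the convex hull of the indicator vectors of the admissible refinements. Every $f\in P(u)$ satisfies
\begin{equation}\label{e:mass}
\textstyle\sum_v\bar r_vf_v\le C+m/b\le K.
\end{equation}

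\paragraph{Estimates.}
Set $U_t(u)=Cw(u)$ for $t\le0$. For $t\ge1$, set $U_t(u)=c(u)$ if $u$ is primitive, and $U_t(u)=Cw(u)$ if $u$ is compound and $P(u)$ is empty. For any other task $u$, define vectors indexed by its children:
\begin{gather*}
Y_t(v)=U_{t-x_v}(v)/\sigma(u),\qquad \Delta_t=Y_{t-1}-Y_t,\\
\Delta_t^\lambda(v)=\min\{\Delta_t(v),\lambda\bar r_v\},\qquad
\widehat\Delta_t^\lambda(v)=\Delta_t^\lambda(v)\,\one[v\in Q_t(u)]/\rho_v .
\end{gather*}

A \emph{history} for round $t$ is a sequence $(t_1,\mu_1),\dots,(t_i,\mu_i)$ with $0\le i\le s$, rounds $1\le t_1<\dots<t_i<t$, and caps $\mu_j\in\Lambda$. It defines the function
\begin{equation}\label{e:ftrl}
F_i(f)=\frac K\theta\sum_v\bar r_vf_v\ln f_v+\sum_{j=1}^i\ip f{\ell_j},
\qquad \ell_j=\frac{Y_{t_j-1}-\Delta_{t_j}^{\mu_j}}{\mu_j}.
\end{equation}
For each history and each cap $\lambda$, choose by a deterministic rule a point $f\in P(u)$ that minimizes $F_i(f)+\ip f{Y_{t-1}}/\lambda$ to within $\theta/50$. The resulting pairs $(f,\lambda)$ form the \emph{list} $\mathcal{L}_t$, which depends only on $Y_0,\dots,Y_{t-1}$. The \emph{direct} and \emph{extrapolated} scores are
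\[
\mathrm{dir}_t=\min_{f\in P(u)}\Bigl(\ip f{Y_{t-1}}-\!\!\sum_{v\in Q_t(u)}\!\!f_v\Delta_t(v)\Bigr),\qquad
\mathrm{ext}_t=\min_{(f,\lambda)\in\mathcal{L}_t}\Bigl(\ip f{Y_{t-1}-\widehat\Delta_t^\lambda}+\theta\lambda\Bigr),
\]
and the new estimate is
\begin{equation}\label{e:update}
U_t(u)=\max\bigl\{w(u),\ \min\{U_{t-1}(u),\ \sigma(u)\,\mathrm{dir}_t,\ \sigma(u)\,\mathrm{ext}_t\}\bigr\}.
\end{equation}
Each sequence $U_t(u)$ is non-increasing and lies in $[w(u),Cw(u)]$. In particular, $\Delta_t\ge0$.

\begin{algorithm}
\caption{Evaluate$(u,t)$, which computes $U_1(u),\dots,U_t(u)$}\label{a:eval}
\begin{algorithmic}[1]
\If{$t\le0$} \Return \EndIf
\If{$u$ is primitive} read $c(u)$ and \Return \EndIf
\If{$P(u)=\emptyset$} \Return \EndIf
\For{each child $v$ of $u$}
\If{$v\in Q_t(u)$} Evaluate$(v,\,t-x_v)$
\Else{} Evaluate$(v,\,t-x_v-1)$ \label{al:miss}
\EndIf
\EndFor
\State compute $U_1(u),\dots,U_t(u)$ from \eqref{e:update}
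\end{algorithmic}
\end{algorithm}

MSLR calls Evaluate$(o,T)$ and outputs $U_T(o)$. The samples and estimates are defined for all tasks and rounds, but Algorithm~\ref{a:eval} generates only those it needs. A task is \emph{visited} if it is called with $t\ge1$. The set of visited tasks does not depend on the true costs.

\section{Analysis}\label{s:analysis}

We first bound the work. We then show that the output is unlikely to be too small, and finally that $T=o(L)$ rounds are enough to bring it down to the optimum.

\begin{lemma}\label{l:work}
A task $u$ is visited with probability at most $2^{k/(\ln k)^{1/9}}\,w(u)/w(o)$.
\end{lemma}

\begin{proof}
Let $o=u_0,\dots,u_j=u$ be the ancestors of $u$, and write $r_i,\bar r_i,x_i,\rho_i$ for the quantities attached to $u_i$. Call step $i$ a miss if $u_i$ is called from Line~\ref{al:miss}. The round at which $u_{i-1}$ is called is independent of its own samples. Hence, given the earlier steps, step $i$ is not a miss with probability $\rho_i$.

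A visit requires $\sum_ix_i<T$ and fewer than $T$ misses. Summing over the possible sets of misses and using $\rho_i\ge1/b$ bounds its probability by $2^Lb^T\prod_i\rho_i$. Moreover, if $\sum_ix_i<T$, then $\prod_i\bar r_i\le b^T\sigma(u)/\sigma(o)\le b^Tw(u)/w(o)$.

Call step $i$ a halving if $r_i\le1/2$. We have $\rho_i\le Sn(u_{i-1})\bar r_i$ at a halving and $\rho_i\le S\bar r_i$ at any other step. A given ancestor is counted in $n(u_{i-1})$ for at most $1+\log_2\Gamma$ halvings $i$. So the numbers $n(u_{i-1})$ at the halvings sum to at most $L(1+\log_2\Gamma)$. Pad them with ones to $L$ factors. By the AM--GM inequality their product is at most $(2+\log_2\Gamma)^L$. The probability of a visit is therefore at most $w(u)/w(o)$ times
\[
\bigl(2S(2+\log_2\Gamma)\bigr)^Lb^{2T}=\exp\bigl(O(L\ln\ln k)\bigr)\le2^{k/(\ln k)^{1/9}}.\qedhere
\]
\end{proof}

For each compound task $u$, fix a refinement $R^*(u)$ that attains $c(u)$, and let $f^*$ be its indicator vector. The \emph{test pairs} of round $t$ are the pairs in $\mathcal{L}_t$, together with $(f^*,\lambda)$ for all $\lambda\in\Lambda$ if $R^*(u)$ is admissible. We say that $u$ \emph{fails} if, in some round $1\le t\le T$, some test pair violates
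\begin{equation}\label{e:good}
\bigl|\ip f{\widehat\Delta_t^\lambda-\Delta_t^\lambda}\bigr|\le\theta\lambda .
\end{equation}
Primitive tasks and tasks with $P(u)=\emptyset$ never fail.

\begin{lemma}\label{l:fail}
A task $u$ fails with probability at most $\exp(-n(u)\ln^2k)$. Tasks with disjoint subtrees fail independently.
\end{lemma}

\begin{proof}
Failure is determined by the samples in the subtree of $u$, which gives independence. Condition on the samples of the proper descendants of $u$. This fixes the test pairs and the vectors $\Delta_t^\lambda$. The terms of $\ip f{\widehat\Delta_t^\lambda}$ are then independent. Those with $\rho_v=1$ are constant, and the others lie in $[0,\lambda/(Sn(u))]$. The sum has mean $\ip f{\Delta_t^\lambda}$, which is at most $K\lambda$ by~\eqref{e:mass}. By Bernstein's inequality, \eqref{e:good} is violated with probability at most $2\exp(-\theta^2Sn(u)/(3K))$. Here $\theta^2S\ge\ln^{5/2}k$. Since $s=O(z^5)$, the number of test pairs over all rounds is $\exp(O(s\ln k))=\exp(o(\ln^2k))$. A union bound completes the proof.
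\end{proof}

The hierarchy may be exponentially large, so many tasks may fail, and the minimization favors their underestimates. The factor $n(u)$ in the sampling rate compensates for this.

\begin{lemma}\label{l:sound}
With probability at least $1-k^{-\kappa}/2$, we have $U_T(o)\ge(1-k^{-\kappa})c(o)$.
\end{lemma}

\begin{proof}
Suppose that $u$ does not fail and $U_T(u)<c(u)$. Then $u$ is compound and its estimate has decreased at least once. At the last round $t$ in which it decreased, \eqref{e:update} gives $U_T(u)\ge\sigma(u)\min\{\mathrm{dir}_t,\mathrm{ext}_t\}$. By $\Delta_t\ge0$ and~\eqref{e:good}, both scores are at least $\min_{f\in P(u)}\ip f{Y_t}$. Since estimates are non-increasing, some refinement $R$ satisfies $\sum_{v\in R}U_T(v)\le U_T(u)$.

Starting at $o$, expand every such task by such a refinement. In the resulting tree $\mathcal{T}$, each leaf $v$ either fails or has $U_T(v)\ge c(v)$. The estimates of the leaves sum to at most $U_T(o)\le Cw(o)$. Let $X$ be the set of failed leaves. A failed task $v$ has an admissible refinement, so $c(v)\le Cw(v)\le C^2\sigma(v)$. Therefore
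\begin{equation}\label{e:deficit}
c(o)\le U_T(o)+C^2\sum_{v\in X}\sigma(v),\qquad
\sum_{u\in\mathcal{T}}\sigma(u)\le(L+1)Cw(o).
\end{equation}
The second bound holds because $\sigma(u)\le U_T(u)$ and the estimates at each depth of $\mathcal{T}$ sum to at most $U_T(o)$.

Let $\xi(u)$ be the total scale of the members of $X$ that have $u$ as an ancestor, and put $\eta=k/\Gamma$. While some $u\in\mathcal{T}$ has $0<\xi(u)<\eta\sigma(u)$, delete those members from $X$ and recompute $\xi$. Each $u$ is used at most once, so the total scale deleted is at most $\eta(L+1)Cw(o)$. If $X$ becomes empty, \eqref{e:deficit} gives the desired inequality.

Otherwise, the ancestors of the remaining members form a tree with leaf set $X$, on which $\xi(u)\ge\eta\sigma(u)$. The number of its tasks is
\[
N=\sum_{v\in X}\ \sum_{u\text{ ancestor of }v}\frac{\sigma(v)}{\xi(u)}
\le\sum_{v\in X}\Bigl(n(v)+\frac L{\eta\Gamma}\Bigr)\le2\sum_{v\in X}n(v).
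\]
By Lemma~\ref{l:fail}, all leaves of a fixed tree satisfying this inequality fail with probability at most $\exp(-\frac12N\ln^2k)$. An $m$-ary tree has at most $(em)^N$ subtrees of size $N$ that contain the root. The sum of $(em)^N\exp(-\frac12N\ln^2k)$ over $N\ge1$ is less than $k^{-\kappa}/2$.
\end{proof}

The \emph{optimal plan} consists of the tasks reached from $o$ through the refinements $R^*$. Along it, $c$ is non-increasing. Hence each of its tasks satisfies
\begin{equation}\label{e:plan}
\sigma(u)\le c(u)\le C\sigma(u),
\end{equation}
and each of its refinements is admissible.

Fix a compound task $u$ of the optimal plan. A cap $\lambda$ is \emph{valid} in round $t$ if $\ip{f^*}{\Delta_t^\lambda}\ge\lambda/z$. Let $\lambda(t)$ be the largest valid cap, or $\lambda_0$ if there is none, and put
\[
g_t=\ip{f^*}{\Delta_t^{\lambda(t)}},\qquad
J_t(u)=\{v\in R^*(u):\Delta_t(v)>\lambda(t)\bar r_v\}.
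\]
The largest cap is never valid, because $\ip{f^*}{\Delta_t}\le C^2$. So $2\lambda(t)$ is a cap and is not valid, which gives $g_t<2\lambda(t)/z$. Consequently
\begin{equation}\label{e:spike}
\sum_{v\in J_t(u)}\bar r_v<\frac2z,\qquad g_t\ge\sum_{v\in R^*(u)\setminus J_t(u)}\Delta_t(v).
\end{equation}

Now go through the rounds that have a valid cap in increasing order, maintaining a history that is initially empty. In round $t$, let $f$ be the point that $\mathcal{L}_t$ assigns to the current history and the cap $\lambda(t)$. If
\begin{equation}\label{e:blocked}
\ip{f-f^*}{Y_{t-1}-\Delta_t^{\lambda(t)}}>\theta\lambda(t),
\end{equation}
call the round \emph{blocked} at $u$ and append $(t,\lambda(t))$ to the history. The next lemma shows that the history never becomes too long to be represented on the list.

\begin{lemma}\label{l:blocked}
Fewer than $s$ rounds are blocked at $u$.
\end{lemma}

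\begin{proof}
Let $\norm h=\sum_v\bar r_v|h_v|$. By Cauchy--Schwarz and~\eqref{e:mass}, $\sum_v\bar r_vh_v^2/f_v\ge\norm h^2/K$. So each function~\eqref{e:ftrl} is $(1/\theta)$-strongly convex on $P(u)$ in this norm. The inequality $x\ln(1/x)\le x\ln m+1/(em)$ gives $\min F_0\ge-K^2(1+\ln m)/\theta$.

Consider the $i$th blocked round, where $1\le i\le s$. Let $t$, $\lambda$ and $f_i$ be its index, cap and list point. Put $G=F_{i-1}+\ip\cdot{Y_{t-1}}/\lambda$ and $\zeta=\Delta_t^\lambda/\lambda$. Then $F_i=G-\ip\cdot\zeta$, and $|\ip h\zeta|\le\norm h$ for all $h$. If $f^\circ$ is the exact minimizer of $G$, strong convexity gives $\norm{f_i-f^\circ}\le\theta/5$. For every $f\in P(u)$,
\begin{align*}
F_i(f)&\ge G(f^\circ)-\ip{f^\circ}\zeta+\frac{\norm{f-f^\circ}^2}{2\theta}-\norm{f-f^\circ}\\
&\ge G(f_i)-\ip{f_i}\zeta-\frac\theta{50}-\frac\theta5-\frac\theta2
\ \ge\ \min F_{i-1}+\ip{f_i}{\ell_i}-\frac{3\theta}4 .
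\end{align*}
Sum these inequalities over the first $i$ blocked rounds. Since $F_i(f^*)=\sum_{j\le i}\ip{f^*}{\ell_j}$, condition~\eqref{e:blocked} yields
\[
i\theta<\sum_{j\le i}\ip{f_j-f^*}{\ell_j}\le\frac{K^2(1+\ln m)}\theta+\frac{3i\theta}4 .
\]
Hence $i<s$.
\end{proof}

\begin{corollary}\label{c:step}
Let $u$ be a compound task of the optimal plan that does not fail, and let $1\le t\le T$. Put $p_v=1$ for $v\in J_t(u)$. For the other $v\in R^*(u)$, put $p_v=1-1/(2b)$ if $t$ is blocked at $u$, and $p_v=3/z$ if it is not. Then
\[
U_t(u)\le\lambda_0\sigma(u)+\sum_{v\in R^*(u)}\bigl[(1-p_v)\,U_{t-x_v}(v)+p_v\,U_{t-x_v-1}(v)\bigr].
\]
The inequality remains true if any $p_v$ is increased.
\end{corollary}

\begin{proof}
Write $y=\ip{f^*}{Y_{t-1}}$ and $\lambda=\lambda(t)$. There are three cases.
\begin{enumerate}
\item \emph{No cap is valid.} Then $g_t<\lambda_0$, so $\mathrm{dir}_t\le y\le y-g_t+\lambda_0$.
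\item \emph{Some cap is valid and $t$ is not blocked.} Validity gives $\theta\lambda\le g_t/z$. By~\eqref{e:good} and the negation of~\eqref{e:blocked}, $\mathrm{ext}_t\le y-g_t+3\theta\lambda\le y-(1-3/z)g_t$.
\item \emph{Round $t$ is blocked.} Again $\theta\lambda\le g_t/z$. Using $\rho_v\ge1/b$ and then~\eqref{e:good}, we get $\mathrm{dir}_t\le y-\ip{f^*}{\widehat\Delta_t^\lambda}/b\le y-g_t/(2b)$.
\end{enumerate}
In each case, \eqref{e:spike} shows that $\sigma(u)\min\{\mathrm{dir}_t,\mathrm{ext}_t\}$ is at most the claimed bound. That bound is also at least $\sum_{v\in R^*(u)}w(v)\ge w(u)$, so~\eqref{e:update} proves the inequality. The last assertion holds because estimates are non-increasing.
\end{proof}

Corollary~\ref{c:step} describes a walker that descends the optimal plan and loses a round with probability $p_v$. An adversary who could see the walker would block its round at every level, and the walker would lose almost $L$ rounds. However, the blocked rounds are fixed before the walker's coins are tossed. The following lemma shows that such an adversary achieves very little.

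\begin{lemma}[Escape lemma]\label{l:escape}
Let $s\ge1$ be an integer, and let $0<\beta\le\gamma<1$ with $1/\beta$ an integer. Let $(\F_j)$ be a filtration. For each $j\ge1$, let $E_j$ be an $\F_j$-measurable set of at most $s$ integers, and let $\Omega_j(y)\in\F_j$, $y\in\mathbb{Z}$, be events with $\Pr(\Omega_j(y)\mid\F_{j-1})=\gamma$.

A walker starts at $y_0=0$. At step $j$, from position $y$, it advances by one if $\Omega_j(y)$ occurs. Otherwise, if $y\in E_j$, it advances by one with probability $1-\beta$, using a fresh coin independent of the whole filtration. In all remaining cases it stays. Put
\[
h=\lceil s/\gamma\rceil,\qquad q=\beta^h,\qquad W=\lceil5/(\gamma q)\rceil^3 .
\]
Then its position after $L$ steps satisfies $\Pr(y_L>7\gamma L+W)\le\exp(-2\gamma^2L/W)$.
\end{lemma}

\begin{proof}
It suffices to show that $\Ex\,y_W\le6\gamma W$. Indeed, the hypotheses are preserved by conditioning on the past and translating positions. So each stretch of $W$ steps has displacement in $[0,W]$ with conditional mean at most $6\gamma W$. The Azuma--Hoeffding inequality, applied to the $\lfloor L/W\rfloor$ full stretches, then gives the lemma.

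\emph{Motion of the quantiles.} Let $\Psi_j(y)=\Pr(y_j\le y\mid\F_j)$. For $\alpha\in(0,1]$, the quantile $\alpha$ has position $X_j(\alpha)=\min\{y:\Psi_j(y)\ge\alpha\}$. Before step $j$, the quantiles at position $y$ form the interval $(\alpha_-,\alpha_+]=(\Psi_{j-1}(y-1),\Psi_{j-1}(y)]$. We have
\[
\Psi_j(y)=\begin{cases}
\alpha_-&\text{if $\Omega_j(y)$ occurs,}\\
(1-\beta)\alpha_-+\beta\alpha_+&\text{if it does not and $y\in E_j$,}\\
\alpha_+&\text{otherwise.}
\end{cases}
\]
So each quantile stays or advances by one. All quantiles at $y$ advance in the first case, and none in the third. In the second case, $\alpha$ advances exactly when
\begin{equation}\label{e:forced}
\alpha>(1-\beta)\alpha_-+\beta\alpha_+ .
\end{equation}
Call an advance of this last kind \emph{forced}. Let the \emph{count} $N_j(\alpha)$ be the number of forced advances of $\alpha$ in the first $j$ steps.

Since $X_{j-1}(\alpha)$ is $\F_{j-1}$-measurable, $X_j(\alpha)-N_j(\alpha)-\gamma j$ is a martingale with increments in $\{-\gamma,1-\gamma\}$. Put $\omega=W^{2/3}$, which is an integer. From now on consider only the quantiles on the grid $\{q,2q,\dots,1\}$. By the maximal Azuma--Hoeffding inequality, except with probability $(2/q)\exp(-2W^{1/3})\le\gamma$,
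\begin{equation}\label{e:tube}
|X_j(\alpha)-N_j(\alpha)-\gamma j|\le\omega\quad\text{for all $j\le W$ and all $\alpha$ on the grid.}
\end{equation}
Assume~\eqref{e:tube}. Then grid quantiles that share a position at some time have counts that differ by at most $2\omega$ at that time.

\emph{Marking forced advances.} For $i\ge0$, let $\alpha_i$ be the largest grid quantile with $N_W(\alpha_i)<4\omega i$, or $0$ if there is none. This sequence is non-decreasing and eventually equals $1$. Let $I$ be the first index with $\alpha_I>1-\beta$. Call $i<I$ \emph{flat} if $\alpha_{i+1}=\alpha_i$. At most $1/q$ indices $i<I$ are not flat.

Let $i$ be flat. The quantiles $\alpha_i+\beta^l$, $1\le l\le h$, lie on the grid and exceed $\alpha_{i+1}$. So each has final count at least $4\omega(i+1)$. For each of them, mark the $2\omega$ forced advances that it makes from a count in $[4\omega i+2\omega,\ 4\omega(i+1)-1]$. This gives $2\omega h$ marks for each flat index.

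\emph{No two marks occur at the same step and position.} Marks of different indices $i$ have counts that differ by more than $2\omega$, which rules this out. Marks with the same $i$ and $l$ occur at different steps. Suppose finally that marks with the same $i$ and with $l>l'$ occur together, at a position whose interval is $(\alpha_-,\alpha_+]$. If $\alpha_i>0$, its count is less than $4\omega i$, so it is not at this position. Since $\alpha_i<\alpha_+$, it follows that $\alpha_i\le\alpha_-$. This also holds if $\alpha_i=0$. Moreover $\alpha_+\ge\alpha_i+\beta^{l'}$. Now~\eqref{e:forced} gives
\[
\alpha_i+\beta^l>(1-\beta)\alpha_i+\beta(\alpha_i+\beta^{l'})=\alpha_i+\beta^{l'+1},
\]
which contradicts $l>l'$.

\emph{Counting.} Every mark occurs at one of the at most $sW$ pairs $(j,y)$ with $j\le W$ and $y\in E_j$. Hence $I\le1/q+sW/(2\omega h)$. By~\eqref{e:tube},
\[
X_W(\alpha_I)\le\gamma W+\omega+4\omega I\le\gamma W+5\omega/q+2sW/h\le4\gamma W .
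\]
Thus $\Pr(y_W>4\gamma W\mid\F_W)<\beta$ whenever~\eqref{e:tube} holds. Since $y_W\le W$, we conclude that $\Ex\,y_W\le(4\gamma+\beta+\gamma)W\le6\gamma W$.
\end{proof}

\begin{corollary}\label{c:complete}
With probability at least $1-k^{-\kappa}/2$, we have $U_T(o)\le(1+k^{-\kappa})c(o)$.
\end{corollary}

\begin{proof}
Fix all samples of the algorithm. This fixes the estimates, the blocked rounds and the sets $J_t$. Put $J_t=\emptyset$ for $t\notin[1,T]$. Draw a descent $o=u_0,\dots,u_L$ by choosing $u_j\in R^*(u_{j-1})$ with probability $c(u_j)/c(u_{j-1})$. By~\eqref{e:plan}, a child $v$ is chosen with probability at most $Cr_v$.

At step $j$, let position $y$ stand for the round $\tau_j(y)=T-\sum_{1\le i<j}x_{u_i}-y$. Let $E_j$ be the set of positions whose round is blocked at $u_{j-1}$. By Lemma~\ref{l:blocked}, $|E_j|\le s$. By~\eqref{e:spike}, the event $u_j\in J_{\tau_j(y)}(u_{j-1})$ has conditional probability at most $2C/z$. Let $\Omega_j(y)$ be the union of this event with the success of an auxiliary coin, independent of $u_j$ given the past. Choose the bias of the coin so that the union has conditional probability exactly $\gamma$. This bias is at least $\gamma-2C/z=3/z$. Let $\F_j$ be generated by the descent and the auxiliary coins up to step $j$.

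Run the walker of Lemma~\ref{l:escape} with $\beta=1/(2b)$, and put
\[
t_j=T-\sum_{1\le i\le j}x_{u_i}-y_j,\qquad Z_j=U_{t_j}(u_j)/c(u_j)\le C.
\]
Given the past and $u_{j+1}=v$, the walker advances with probability at least the number $p_v$ of Corollary~\ref{c:step}. So $Z_j\le\lambda_0+\Ex[Z_{j+1}\mid\text{past}]$ whenever $j<L$, $t_j\ge1$ and $u_j$ does not fail. Also $Z_L=1$ if $t_L\ge1$. Stopping when one of these conditions is first violated, we obtain
\begin{equation}\label{e:unroll}
U_T(o)/c(o)\le1+L\lambda_0+C\Pr(t_L\le0)+C\Pr(\text{some $u_j$ fails}).
\end{equation}

For our parameters $\ln W=O((s/\gamma)\ln b)=O(z^7)=o(\ln k)$. Lemma~\ref{l:escape} therefore gives $\Pr(y_L>8\gamma L)\le e^{-\sqrt k}$. Next, $r_v\le b^{-x_v}$ implies that the conditional mean of $\exp(x_{u_j})$ is at most $1+mCe/b=1+eC/m$. Hence
\[
\Pr\Bigl(\sum_jx_{u_j}\ge\gamma L\Bigr)\le\exp(eCL/m-\gamma L)\le e^{-\sqrt k}.
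\]
As $T\ge10\gamma L$, we get $\Pr(t_L\le0)\le2e^{-\sqrt k}$ for every choice of the samples.

The law of the descent does not depend on the samples. By Lemma~\ref{l:fail}, the last probability in~\eqref{e:unroll} has mean at most $Le^{-\ln^2k}$ over the samples. By Markov's inequality, it is at most $k^{-\kappa-1}$ with probability at least $1-k^{-\kappa}/2$. Finally, $L\lambda_0\le2k^{-\kappa-2}$. Substituting these bounds in~\eqref{e:unroll} proves the corollary.
\end{proof}

\begin{theorem}\label{t:main}
Fix $a$, $C$ and $\kappa$, and let $k$ be sufficiently large. On every known hierarchy with branching $a$, contrast $C$ and depth at most $k$, MSLR outputs a value in $[(1-k^{-\kappa})c(o),\,(1+k^{-\kappa})c(o)]$ with probability at least $1-k^{-\kappa}$. It is non-adaptive, and it reads each primitive cost $c(e)$ with probability at most
\[
2^{k/(\ln k)^{1/9}}\ \frac{w(e)}{w(o)} .
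\]
Given access to the nominal costs of all tasks, it uses $2^{k^{o(1)}}$ real arithmetic operations per visited task.
\end{theorem}

\begin{proof}
Accuracy follows from Lemma~\ref{l:sound} and Corollary~\ref{c:complete}, and the reading probability from Lemma~\ref{l:work}. A visited task has at most $2^m$ refinements and builds $\exp(O(s\ln k))$ list entries. On the coordinates used by $P(u)$, each objective has coefficients of size $k^{O(1)}$. By Carath\'eodory's theorem, it can be minimized to within $\theta/50$ by trying all mixtures of $m+1$ refinements with weights on a grid of mesh $k^{-O(1)}$. Since $m=k^{o(1)}$, the total is $2^{k^{o(1)}}$ operations.
\end{proof}

\begin{theorem}\label{t:graph}
Fix $p$, $C$ and $\delta>0$, and let $M$ be sufficiently large. Suppose that the known graph $\mathcal{G}$ has $M$ edges, treewidth at most $p$ and contrast $C$. Agents with shared randomness can estimate the optimal path cost with relative error at most $1/\ln M$, with probability at least $1-1/\ln M$, after one round of simultaneous broadcasts. The cost of edge $e$ is broadcast with probability at most $M^\delta w(e)/D$, and nothing else is sent. For unit nominal costs, the expected number of messages is at most $M^{1+\delta}/D$.
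\end{theorem}

\begin{proof}
A graph of treewidth $p$ on $N$ vertices has a rooted binary tree decomposition of width at most $3p+2$ and depth $O(\log N)$~\cite{Bodlaender}. Take such a decomposition of $\mathcal{G}$, and add the start and goal to every bag. Bags now have at most $3p+5$ vertices. Assign each edge to one bag that contains both its ends. For a bag $X$, let $\mathcal{G}_X$ consist of the edges assigned to the subtree of $X$.

Let $h$ be a large constant. A compound task is a triple $(X,x,y)$, where the depth of $X$ is divisible by $h$, the vertices $x\ne y$ lie in $X$, and $\mathcal{G}_X$ contains a path from $x$ to $y$. Its children are private copies of the edges assigned to the first $h$ levels of the subtree of $X$, and of all tasks $(X',x',y')$ with $X'$ exactly $h$ levels below $X$. View each child as an arc between its two vertices. The refinements are the sets of children that form a simple path from $x$ to $y$. The root task consists of the root bag, the start and the goal.

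By induction, the cost of $(X,x,y)$ is the distance from $x$ to $y$ in $\mathcal{G}_X$, for both true and nominal costs. Indeed, each refinement gives a walk of the same cost. Conversely, cut a shortest path at every vertex that lies in a bag of the first $h+1$ levels of the subtree. By the separator property of tree decompositions, each piece is an edge of the first $h$ levels, or lies in some $\mathcal{G}_{X'}$ and has both ends in $X'$. These pieces define a refinement of no greater cost.

The hierarchy has constant branching, and its depth is bounded by some $k=\Theta((\log M)/h)$. Each edge has at most $(3p+5)^{2k}$ copies, which is at most $M^{\delta/2}$ if $h$ is large enough. Apply Theorem~\ref{t:main} with $\kappa=2$, and note that $2^{k/(\ln k)^{1/9}}\le M^{\delta/2}$ for large $M$. Since MSLR is non-adaptive, every agent can determine from the shared bits which edges are read. Each agent broadcasts those costs that it holds, and all agents then compute the output.
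\end{proof}

Letting $\delta$ tend to zero slowly gives the bound $M^{1+o(1)}/D$.

\begin{theorem}\label{t:emax}
Fix $A,B\ge2$, and let $H$ be sufficiently large. The value of an expectimax tree with horizon $H$, known probabilities and payoffs in $[0,1]$ can be estimated to within $H^{-2}$, with probability at least $1-H^{-2}$, using an expected number $A^{H+o(H)}$ of leaf reads and real arithmetic operations.
\end{theorem}

\begin{proof}
Regard the tree as a hierarchy of depth $k=2H$. The refinements of a decision node are its single children. The only refinement of a chance node is the set of all its children. For a leaf $e$, let $w(e)$ be the product of the outcome probabilities on its path, and put $c(e)=w(e)(2-\mathrm{payoff}(e))$. The contrast is $2$, and for every node $u$ the nominal cost $w(u)$ is the product of the outcome probabilities above it. So $w(o)=1$, and $c(o)$ is $2$ minus the value. At each depth the nominal costs sum to at most $A^H$. By Lemma~\ref{l:work}, the expected number of visited tasks is at most $A^H2^{o(H)}$. Theorem~\ref{t:main} with $\kappa=2$ completes the proof.
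\end{proof}

\section{Discussion}

Theorem~\ref{t:emax} also gives a planner. At each stage, estimate the value of each action by applying Theorem~\ref{t:main} to its subtree with the same $k=2H$, and take the best one. Each stage loses $O(H^{-2})$ in expectation. The resulting closed-loop policy is therefore within $O(1/H)$ of optimal, at expected cost $A^{H+o(H)}$ per decision.

Theorem~\ref{t:graph} concerns the optimal cost and not the whole path. This restriction is necessary. On a single chain of two-way choices, $M/D$ is constant, but naming a near-optimal path can take $\Omega(M)$ bits.

Bounded branching enters the proof through the requirement $\ln W=o(\ln k)$. Our results therefore do not cover open grids, whose cells have many entrances, nor do they give the bound $A^{H+o(H)}$ for an unbounded number of outcomes. They are also purely asymptotic. The stated parameters are useful only at enormous depths, and we make no claim about practical performance.

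\section{Worst-Case Results}

The following instances show that the exponents above cannot be improved and that randomization is necessary. For graphs, they show that approximation is necessary as well. Randomized methods are required to succeed with probability $2/3$.

\begin{theorem}\label{t:lower}
\emph{(a)} Estimating the value of an expectimax tree with $B$ equally likely outcomes per action to within $1/5$ requires, in the worst case, $A^H/3$ expected leaf reads. A deterministic algorithm requires $(AB)^H/2$ reads.

\emph{(b)} For all $g,n\ge1$ there is a graph of treewidth two, with unit nominal costs, contrast two, $M=4gn$ and $D=2n$, on which two agents need, in the worst case,
\begin{enumerate}
\item $\Omega(M/D)$ bits to achieve relative error $1/30$ with shared randomness;
\item $\Omega(M)$ bits to compute the optimal cost exactly with shared randomness;
\item $\Omega(M)$ bits to achieve relative error $1/30$ deterministically.
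\end{enumerate}
\end{theorem}

\begin{proof}
(a) Group the leaves by their action sequence. The all-zero tree has value $0$, and setting all payoffs of one group to $1$ gives value $1$. So on the all-zero tree, each of the $A^H$ groups is read with probability at least $1/3$. If a deterministic algorithm reads fewer than half of the leaves of that tree, then more than half of some group is unread. Setting those payoffs to $1$ raises the value above $1/2$ without changing the output.

(b) Join the start to the goal by $g$ parallel chains of $n$ diamonds each. A diamond consists of two parallel branches of two edges. The first agent holds the first edge of every branch, and the second agent holds the other. We use two standard facts~\cite{KN}: set disjointness on $N$ bits needs $\Omega(N)$ bits of randomized communication, and equality of $N$-bit strings needs $\Omega(N)$ bits of deterministic communication.

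Suppose the agents have bits $x$ and $y$ for a diamond. Give its branches the edge costs $(2-x,2-y)$ and $(1,2)$. The diamond then costs $2$ if $x=y=1$, and $3$ otherwise. If one pair of bits is repeated along each chain, the optimum is $2n$ or $3n$, according to whether two subsets of $\{1,\dots,g\}$ intersect. This proves the first bound. With separate bits for all diamonds, the optimum equals $3n$ exactly when two subsets of $\{1,\dots,gn\}$ are disjoint. This proves the second.

For the third, use the edge costs $(1+x,2-y)$ and $(2-x,1+y)$. The diamond now costs $2$ if $x\ne y$, and $3$ otherwise. By the Gilbert--Varshamov bound, there is a binary code of length $n$ and distance at least $n/4$ that encodes $\Omega(n)$ bits. Let each agent place one codeword on each chain. The optimum is $3n$ if all $g$ pairs of codewords agree, and at most $11n/4$ otherwise. An estimate with relative error $1/30$ therefore decides equality on $\Omega(gn)$ bits.
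\end{proof}

\section{Conclusion}

In a known hierarchy of bounded branching and contrast, the optimal cost can be estimated at almost the sampling rate used to evaluate a single plan. On graphs of bounded treewidth with costs in a fixed range, this determines the worst-case communication for estimating the optimal path cost as $M/D$, up to a factor $M^{o(1)}$. For expectimax trees with fixed branching and known probabilities, it shows that the exponential growth rate of approximate search is set by the number of actions alone.

\end{document}
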